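# Sparse Bayesian Learning Recovers Multi-Scale Vectors from Barely More Measurements than Nonzeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian learning (SBL) has long been observed to need fewer measurements than $\ell_1$ minimization, particularly when the nonzero coefficients differ widely in size. The existing explanation concerns the local minima of the marginal likelihood. It does not cover the iterates of the usual EM algorithm, and it does not say how different the sizes must be. We resolve both questions for unmodified EM. For every dictionary in general position, EM recovers a $k$-sparse vector from $k+1$ measurements and from any positive start, provided that the magnitudes are separated by an explicit ratio. For Gaussian dictionaries no separation is needed. If at most $\kappa$ magnitudes lie in any one octave, then EM with a diffuse start converges linearly to a $k$-sparse vector in $\mathbb R^n$ from $k+O(\kappa\log(en/\kappa))$ measurements, whereas $\ell_1$ minimization needs about $2k\log(n/k)$ when $k\ll n$. In particular, EM succeeds at every interior point of the Donoho–Tanner phase diagram for coefficients whose dynamic range does not grow with the dimension. With early stopping, the recovery is stable under arbitrary perturbations.

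## 1 INTRODUCTION

Sparse Bayesian learning places an independent Gaussian prior on each coefficient of a linear model and fits the prior variances by maximum marginal likelihood (Tipping, 2001; Wipf and Rao, 2004). The objective is non-convex, and each iteration requires the posterior variances. The method is widely used despite these costs because it often recovers sparse vectors on which basis pursuit, or $\ell_1$ minimization, fails.

Wipf and Rao (2005) traced this advantage to the magnitudes of the coefficients. They showed that the SBL objective has no spurious local minima when each nonzero coefficient is sufficiently small compared with the previous one. Their theorem leaves two questions unanswered. The first is whether the EM iteration actually reaches the sparse vector, since the objective can still have other stationary points, including ones on the boundary of its domain. The second is how much scaling is required. The ratios in the theorem are unspecified and depend on the dictionary, and even a fixed ratio forces a dynamic range exponential in the sparsity.

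We answer the first question for every dictionary in general position. Under an explicit separation ratio, EM converges to the true vector from every positive starting point as soon as the number of measurements $m$ exceeds the sparsity $k$.

Our main result answers the second question for Gaussian dictionaries. Let $\kappa$ be the largest number of coefficients whose magnitudes lie in a common octave. We show that
$$m\ \ge\ k+C\kappa\log(en/\kappa)$$
measurements suffice. The coefficient of $k$ is one, which no decoder can improve, and the logarithm is paid only for the most crowded octave. A polynomial dynamic range is therefore enough for recovery from $(1+\varepsilon)k+O(\log n)$ measurements, and a constant range is enough when $k$ is proportional to $n$. In this regime the columns on the true support are far from an isometry. Our analysis instead follows the iterates through the scales of the vector, controlling a moving window of coefficients.

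## 2 SPARSE BAYESIAN LEARNING

We observe $y=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$ has rank $m<n$ and $x$ has $k$ nonzero entries, with $1\le k<m$. SBL uses the prior $w\sim N(0,\Gamma)$ with $\Gamma=\mathrm{diag}(\gamma)$, and minimizes
$$\mathcal L(\gamma)=\log\det K+y^TK^{-1}y,\qquad K=\Phi\Gamma\Phi^T .$$
The posterior of $w$ given $\Phi w=y$ has mean and covariance
$$\mu=\Gamma\Phi^TK^{-1}y,\qquad \Sigma=\Gamma-\Gamma\Phi^TK^{-1}\Phi\Gamma .$$
The EM iteration (Wipf and Rao, 2004) replaces each variance by the posterior second moment,
$$\gamma_i^+=\mu_i^2+\Sigma_{ii}. \tag{1}$$
We write $\gamma_t$ for the iterates and $\mu_t$ for their posterior means. The iteration has no step-size or smoothing parameter, and it does not use $k$.

**Basis Pursuit:** Whether $\ell_1$ minimization recovers $x$ depends only on the support and signs of $x$. For Gaussian $\Phi$ it has a sharp threshold, which is asymptotic to $2k\log(n/k)$ for small $k/n$. When $k/n$ tends to a limit in $(0,1)$, the threshold exceeds $k$ by a constant factor (Donoho and Tanner, 2009; Amelunxen et al., 2014). No choice of magnitudes lowers it.

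**The SBL Objective:** Wipf and Rao (2004) relate the global minima of $\mathcal L$ to the sparsest solutions. Wipf and Rao (2005) prove the scaling theorem described above; see also Wipf et al. (2011). They deduce that, for a fixed dictionary, log-uniform magnitudes satisfy their condition with probability approaching one as the range of the distribution grows. Khanna and Murthy (2017) study support recovery by constrained maximizers of the likelihood with multiple measurement vectors, and Xiao and Slock (2026) study SBL in the large-system limit.

**SBL Algorithms:** Yee and Atchadé (2015) identify the limit of EM for orthogonal designs. They pose the extension to non-orthogonal designs, and its comparison with the lasso, as an open problem. Balaji et al. (2026) give stationarity guarantees for a family of SBL updates, but these do not identify the limit. Wipf and Nagarajan (2010) show that a different algorithm, which solves a sequence of weighted $\ell_1$ problems, improves on basis pursuit for suitable coefficients.

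**Other Decoders that Exploit Magnitudes:** Reweighted $\ell_1$ minimization (Khajehnejad et al., 2015) and tuned non-convex message passing (Zheng et al., 2017) improve the $\ell_1$ threshold for certain coefficient distributions. Message passing reaches $m=(1+o(1))k$ with spatially coupled matrices and a known prior (Donoho et al., 2013). The closest quantitative result we know concerns orthogonal matching pursuit. If every consecutive ratio of sorted magnitudes is at least $2^{1/\kappa}$, it succeeds with $(\sqrt k+O(\sqrt{\kappa\log n}))^2$ Gaussian measurements (Wen et al., 2020). Our condition on the magnitudes is weaker, and our bound has no cross term. It also has $\log(en/\kappa)$ in place of $\log n$, which is what allows a constant dynamic range.

## 3 VECTORS AND DICTIONARIES

We order the columns so that $|x_1|\ge\dots\ge|x_k|>0$, and write $S=\{1,\dots,k\}$. The null space of $\Phi$ is $\mathcal N$, and $\|\cdot\|$ is the Euclidean or operator norm.

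### 3.1 CROWDING

The *crowding number* $\kappa$ of $x$ is the largest number of entries with magnitude in a common interval $(\tau,2\tau]$, over all $\tau>0$. Any integer upper bound on it that is at most $n$ may be used in its place. The definition gives $|x_{j+\kappa}|\le|x_j|/2$. Summing over octaves gives, for every $\tau>0$,
$$\sum_{|x_j|\le\tau}x_j^2\le\tfrac43\kappa\tau^2,\qquad \sum_{|x_j|>\tau}x_j^{-2}\le\tfrac43\kappa\tau^{-2}. \tag{2}$$

### 3.2 GENERAL POSITION

All our results use the following assumption.

**(A1)** Every $m$ columns of $\Phi$ are linearly independent.

Under A1 we have $\Sigma_{ii}>0$, so (1) preserves positivity. Moreover, every nonzero null vector has at least $m+1$ nonzero entries. By compactness there is a finite $\chi\ge1$ such that
$$\text{every }h\in\mathcal N\text{ has at least }m+1\text{ entries with }|h_i|\ge\|h\|/\chi. \tag{3}$$
This constant is related to the condition numbers used for weighted least squares (Stewart, 1989).

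### 3.3 WINDOWS

The quantitative result uses three further properties. Fix $\rho<1$ with $m\le\rho n$, and let $R=\max\{1,\rho/(1-\rho)\}$. Let $\theta$ be a small absolute constant, which is fixed by the proofs. Define
$$d=m-k,\qquad r=n-m,\qquad \Lambda=\frac{100R}{\theta^2}\,\frac nd,\qquad \pi_a=\frac{m-a}{r}.$$
For $0\le a\le k$ we have $1/\Lambda\le\pi_a\le R$. We work under the size condition
$$9\kappa\log\Lambda+4\kappa\le\min\{d,r\}. \tag{4}$$

Choose integers $0\le a\le b\le k$ with $b-a\le9\kappa\log\Lambda$, and a nonempty set $T$ of at most $4\kappa$ indices. We call
$$L=\{1,\dots,a\}\setminus T,\qquad U=\{a+1,\dots,b\}\cup T,\qquad B=\{b+1,\dots,n\}\setminus T$$
a *split of level $a$*. In the analysis, $L$ holds coefficients that have been found, $U$ holds those in progress, and $B$ holds the rest.

For $v\in\mathbb R^U$, let $Ev$ be the vector $h\in\mathcal N$ that minimizes $\|h_B\|$ subject to $h_U=v$. Under A1 it exists because $|U|\le r$. It is unique because $|L\cup U|\le m$, so that no nonzero null vector vanishes on $B$. For $i\in U$ and $h=Ee_i$, define a probability vector on $B$ by $P^i_j=h_j^2/\|h_B\|^2$.

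**(A2)** Every $h\in\mathcal N$ satisfies $\|h\|\le\Lambda\|h_{S^c}\|$.

**(A3)** For every split of level $a$ and every unit vector $v$, we have $(1-\theta^2)\pi_a\le\|(Ev)_B\|^2\le(1+\theta^2)\pi_a$.

**(A4)** For every split and all $i,i'\in U$, we have $\sum_{j\in B}\min\{P^i_j,P^{i'}_j\}\ge\nu:=1/64$.

A2 permits poor conditioning on the support. A3 asks for an isometry only on a window, after the columns in $L$ have been projected out. A4 is an overlap condition of the kind used to prove contraction of Markov kernels (Dobrushin, 1956).

## 4 SPECIAL CASES

Gaussian dictionaries satisfy all four assumptions with few measurements beyond $k$. Appendix C contains the proof.

**Lemma 1.** *For each $\rho<1$ there are $C,c>0$ with the following property. Fix $x$, let $\Phi$ have independent standard Gaussian entries, and suppose that*
$$k+C\kappa\log(en/\kappa)\le m\le\rho n. \tag{5}$$
*Then (4) holds, and A1–A4 hold with probability at least $1-e^{-cd}$.*

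Equal magnitudes give $\kappa=k$, and (5) becomes the usual order $k\log(en/k)$. If each magnitude is at most half the previous one, then $\kappa=1$ and (5) asks for $k+O(\log n)$ measurements. Between these cases, the magnitudes $|x_j|=\Delta^{-j/k}$ have dynamic range at most $\Delta$ and satisfy $\kappa\le\lceil k/\log_2\Delta\rceil$. With $\Delta=n^b$, the requirement is $k+O(k/b+\log n)$.

## 5 CONVERGENCE OF EM

We begin with arbitrary dictionaries and strongly separated magnitudes. We then remove the separation for Gaussian dictionaries.

### 5.1 DETERMINISTIC DICTIONARIES

**Proposition 1.** *Assume A1 and $k\le m-1$. Suppose that $|x_{j+1}|\le(100m\chi)^{-4}|x_j|$ for all $j<k$. Then, from every $\gamma_0\in(0,\infty)^n$, iteration (1) satisfies $\mu_t\to x$.*

Appendix A contains the proof. The range $k\le m-1$ is the largest in which $x$ can be the unique sparsest solution, since any $m$ columns represent $y$. The constant $\chi$ can be very large, however, so the proposition may demand an enormous dynamic range.

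### 5.2 GAUSSIAN DICTIONARIES

**Proposition 2.** *For each $\rho<1$ there are $C,c>0$ with the following property. Fix a vector $x$ with $k$ nonzero entries and crowding number $\kappa$. Let $\Phi$ have independent standard Gaussian entries, and assume (5). With probability at least $1-e^{-c(m-k)}$, for every $\omega\ge\|x\|_\infty^2$ and every $t\ge0$, iteration (1) started at $\gamma_0=\omega\mathbf 1$ satisfies*
$$\|\mu_t-x\|^2\le C\Big(\frac{n}{m-k}\Big)^{7}\kappa\,\omega\,\Big(1+\frac{m-k}{2n}\Big)^{-t}.$$

Accuracy $\varepsilon\le\sqrt\omega$ is thus reached in $O\big(\frac{n}{m-k}\log\frac{n\omega}{\varepsilon^2}\big)$ iterations. Overestimating $\omega$ costs only a logarithm. With $m<k$ measurements, even knowledge of the support does not determine $x$. The number of measurements in (5) is therefore optimal up to a factor $1+o(1)$ whenever $\kappa\log(en/\kappa)=o(k)$.

The proof in Appendix B shows that EM performs its own annealing. Almost all the variances of coefficients not yet found decrease together. A true coefficient separates from this group when the group reaches its scale. Once it has separated, it uses up one measurement and has almost no other effect. Only the coefficients near the current scale have to be searched for.

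**Corollary 1.** *For all $0<\rho_1<\rho_2<1$ there is an $\varepsilon>0$ with the following property. Let $k/n\to\rho_1$ and $m/n\to\rho_2$. On a fixed support, draw the nonzero entries of $x$ independently of each other and of the Gaussian matrix $\Phi$, from a law on $\mathbb R\setminus\{0\}$ with $\Pr(\tau<|X|\le2\tau)\le\varepsilon$ for all $\tau>0$. Then EM, started as in Proposition 2, converges linearly to $x$ with probability tending to one.*

*Proof.* Take $C$ for $\rho=(1+\rho_2)/2$, and choose $\varepsilon\le1/2$ with $2C\varepsilon\log(e/(2\varepsilon))<\rho_2-\rho_1$. By the Glivenko–Cantelli theorem, $\kappa\le2\varepsilon n$ with probability tending to one. Since $\kappa\log(en/\kappa)$ is increasing for $\kappa\le n$, condition (5) then holds for large $n$. Apply Proposition 2 conditionally on $x$. ∎

The log-uniform law on $[1,2^{1/\varepsilon}]$ qualifies. This is the family considered by Wipf and Rao (2005), now with a range independent of both the dimension and the realized dictionary. The corollary includes every pair $(\rho_1,\rho_2)$ at which basis pursuit fails.

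Our last result allows an arbitrary perturbation $\zeta$, which may depend on $\Phi$. It can be the tail of a compressible vector. Additive measurement noise $e$ corresponds to $\zeta=\Phi^\dagger e$.

**Proposition 3.** *There are $C_1,C_2$ depending only on $\rho$ such that the following holds on the event of Proposition 2. Let $y=\Phi(x+\zeta)$ with $\|\zeta\|\le\eta$ and $\eta>0$, and put $\bar\gamma=C_1\eta^2/\kappa$. Start (1) at $\omega\mathbf 1$ with $\omega\ge\max\{\|x\|_\infty^2,\bar\gamma\}$. Then there is a first $t$ with $\min_i\gamma_{i,t}\le\bar\gamma$, and at that iteration*
$$\|\mu_t-x\|\le C_2\Big(\frac n{m-k}\Big)^{7/2}\eta .$$

In the setting of Corollary 1, the amplification factor does not depend on the dimension.

## 6 DISCUSSION

We have shown that the original EM iteration for SBL reaches the information-theoretic number of measurements when the coefficients occupy many scales. For arbitrary dictionaries in general position, this holds from any positive start under an explicit separation. For Gaussian dictionaries, the excess number of measurements is controlled by the most crowded octave. This gives a provable advantage over basis pursuit, by a factor that can be as large as about $2\log(n/k)$.

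Several questions remain. We have not shown that EM needs the excess $\kappa\log(en/\kappa)$, and our constants are far from optimized. Proposition 2 uses a uniform and sufficiently diffuse start. We handle noise by early stopping, and have not analyzed the variant that includes or learns a noise variance. Finally, verifying A2–A4 for other ensembles would extend Propositions 2 and 3 to them.

## References

Amelunxen, D., Lotz, M., McCoy, M., and Tropp, J. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

Balaji, R., Chen, K.-L., Cabric, D., and Rao, B. Sparse Bayesian learning algorithms revisited: from learning majorizers to structured algorithmic learning using neural networks. arXiv:2604.02513, 2026.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

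Dobrushin, R. Central limit theorem for nonstationary Markov chains I. *Theory of Probability and its Applications*, 1956.

Donoho, D., Javanmard, A., and Montanari, A. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Information Theory*, 2013.

Donoho, D. and Tanner, J. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the AMS*, 2009.

Faul, A. and Tipping, M. Analysis of sparse Bayesian learning. *NIPS*, 2001.

Khajehnejad, M. A., Xu, W., Avestimehr, A. S., and Hassibi, B. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. *IEEE Trans. Information Theory*, 2015.

Khanna, S. and Murthy, C. On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning. arXiv:1703.04930, 2017.

Muirhead, R. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

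Rudelson, M. and Vershynin, R. Smallest singular value of a random rectangular matrix. *Comm. Pure and Applied Mathematics*, 2009.

Stewart, G. W. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 1989.

Tipping, M. Sparse Bayesian learning and the relevance vector machine. *JMLR*, 2001.

Wen, J., Zhang, R., and Yu, W. Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery. *IEEE Trans. Signal Processing*, 2020.

Wipf, D. and Nagarajan, S. Iterative reweighted $\ell_1$ and $\ell_2$ methods for finding sparse solutions. *IEEE J. Selected Topics in Signal Processing*, 2010.

Wipf, D. and Rao, B. Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Processing*, 2004.

Wipf, D. and Rao, B. Comparing the effects of different weight distributions on finding sparse representations. *NIPS*, 2005.

Wipf, D., Rao, B., and Nagarajan, S. Latent variable Bayesian models for promoting sparsity. *IEEE Trans. Information Theory*, 2011.

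Xiao, F. and Slock, D. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560, 2026.

Yee, C. C. and Atchadé, Y. On the sparse Bayesian learning of linear models. arXiv:1502.03416, 2015.

Zheng, L., Maleki, A., Weng, H., Wang, X., and Long, T. Does $\ell_p$-minimization outperform $\ell_1$-minimization? *IEEE Trans. Information Theory*, 2017.

## A Proof of Proposition 1

Let $M=100m\chi$, so that consecutive nonzero magnitudes differ by a factor of at least $M^4$. For a given $\gamma$, let $\sigma^2$ be its $m$-th largest entry. Put $G=\Phi^TK^{-1}\Phi$, $z=Gx$ and $Q=x^Tz$. Then $\mu=\Gamma z$. Since $G\Gamma G=G$ and $\mathrm{tr}(\Gamma G)=m$, the update satisfies
$$\frac{\gamma_i^+}{\gamma_i}=1+\gamma_i(z_i^2-G_{ii}),\qquad \sum_i\Big(\frac{\gamma_i^+}{\gamma_i}-1\Big)=Q-m. \tag{6}$$

**Lemma 2.** *(a) We have $|G_{ij}|\le\chi^2/\sigma^2$ for all $i,j$, and $|G_{ij}|\le\chi^2/\gamma_i$ for $i\ne j$.*

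*(b) If $\Phi w=y$ and at most $m-1$ entries of $w$ exceed $\tau$ in magnitude, then $\|w-x\|\le2\chi\tau$.*

*Proof.* (a) The minimum of $\sum_iv_i^2/\gamma_i$ subject to $\Phi v=\Phi e_j$ equals $G_{jj}$, and is attained at $v^*=\Gamma Ge_j$. Consider the feasible $v$ supported on the indices of the $m$ largest variances. Either $v=e_j$, or $v-e_j$ is a null vector with $m+1$ nonzero entries, one of which is $-1$. In both cases (3) gives $\|v\|\le\chi$. Hence $G_{jj}\le\chi^2/\sigma^2$, and the first bound follows because $G$ is positive semi-definite.

It also follows that $|v_i^*|\le\chi$ whenever $\gamma_i\le\sigma^2$. Apply (3) to $h=v^*-e_j$. At least one of the $m+1$ indices it provides has $i\ne j$ and $\gamma_i\le\sigma^2$. Thus $\|h\|\le\chi^2$, which gives the second bound.

(b) Let $h=w-x$. By (3), two indices satisfy both $|h_i|\ge\|h\|/\chi$ and $|w_i|\le\tau$. If $\|h\|>2\chi\tau$, both satisfy $\|h\|/(2\chi)<|x_i|\le2\|h\|$. This contradicts the separation of the magnitudes. ∎

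*Proof of Proposition 1.* Up to a constant factor, $e^{-\mathcal L(\gamma)/2}$ is the integral of the prior density over $x+\mathcal N$. Jensen's inequality under the posterior gives the usual EM bound
$$\mathcal L(\gamma)-\mathcal L(\gamma^+)\ge\sum_i\Big(\frac{\gamma_i^+}{\gamma_i}-1-\log\frac{\gamma_i^+}{\gamma_i}\Big)\ge0. \tag{7}$$

Suppose first that $\mathcal L(\gamma_t)\to-\infty$. Then $\det K_t\to0$. Since $\det K\ge\sigma^{2m}\min_{|I|=m}\det(\Phi_I)^2$, we get $\sigma_t\to0$. By (1), at most $m-1$ entries of $\mu_t$ exceed $\sigma_{t+1}$ in magnitude. Lemma 2(b) then gives $\mu_t\to x$.

It remains to exclude the case in which $\mathcal L(\gamma_t)$ is bounded below. In that case (7) gives $\gamma_{i,t+1}/\gamma_{i,t}\to1$ for every $i$. Consider any $t$ beyond which all these ratios are within $1/(20n)$ of one, and drop the index $t$. By (6) we have $|Q-m|\le0.05$. We also have $\mu_i^2\le(1+0.05/m)\gamma_i$, so Lemma 2(b) gives $\|\mu-x\|\le3\chi\sigma$.

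Call $j\in S$ *large* if $|x_j|>M\sigma$, *small* if $|x_j|<\sigma/M$, and *intermediate* otherwise. A large index satisfies $|\mu_j-x_j|\le0.03|x_j|/m$. Therefore
$$\gamma_j\ge\frac{x_j^2}{2},\qquad x_jz_j=\frac{x_j}{\mu_j}\cdot\frac{\mu_j^2}{\gamma_j}\le\frac{1+0.05/m}{1-0.03/m}\le1+\frac{0.1}m .$$
For every $j$ we have $|z_j|\le\sqrt{G_{jj}Q}\le\chi\sqrt{2m}/\sigma$. The small magnitudes sum to at most $2\sigma/M$, so the small indices contribute at most $0.1$ to $Q=\sum_jx_jz_j$.

Without an intermediate index we would have $Q\le k+0.2\le m-0.8$, which is impossible. Hence there is an intermediate index $a$. It is unique by separation, and
$$x_az_a\ge m-0.05-(k-1)-0.2\ge1.75 .$$
All $j<a$ are large. Lemma 2(a) and $|x_a|\le M\sigma$ give
$$|x_az_a-G_{aa}x_a^2|\le|x_a|\sum_{j<a}\frac{2\chi^2}{|x_j|}+|x_a|\sum_{j>a}\frac{\chi^2|x_j|}{\sigma^2}\le\frac{4\chi^2}{M^4}+\frac{2\chi^2}{M^2}\le0.1 .$$
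Thus $x_a^2(z_a^2-G_{aa})\ge(x_az_a)^2-x_az_a-0.1\ge1$, and (6) yields
$$\gamma_a^+/\gamma_a\ge1+\gamma_a/x_a^2 .$$

In one iteration $\sigma$ changes by a factor of at most two. Since $2M^2<M^4$, the intermediate index is the same at all later iterations. Its variance increases, so the last display keeps $\gamma_{a,t+1}/\gamma_{a,t}$ bounded away from one. This is a contradiction. ∎

## B Proof of Propositions 2 and 3

Both propositions follow from a deterministic theorem. In this appendix we assume (4) and A1–A4, and we let $y=\Phi\tilde x$ with $\tilde x=x+\zeta$. The notation $O(\cdot)$ hides absolute constants, which do not depend on $\theta$, $R$ or $t$. We take $\theta$ small compared with these finitely many constants. We use $R/\Lambda\le\theta^2/100$ throughout.

Let $\alpha_i=1/\gamma_i$. The posterior has density proportional to $\exp(-\frac12\sum_j\alpha_jw_j^2)$ on $\tilde x+\mathcal N$. Following the leave-one-out parameterization of Faul and Tipping (2001), define $s_i$ and $u_i$ by
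$$\min\Big\{\sum_{j\ne i}\alpha_jw_j^2:\ w\in\tilde x+\mathcal N,\ w_i=v\Big\}=s_i(v-u_i)^2+\text{const}.$$
In particular, $s_i=\min\{\sum_{j\ne i}\alpha_jh_j^2: h\in\mathcal N,\ h_i=1\}>0$. Marginalizing a Gaussian amounts to minimizing its exponent, so
$$\Sigma_{ii}=\frac1{\alpha_i+s_i},\qquad \mu_i=\frac{s_iu_i}{\alpha_i+s_i}. \tag{8}$$
With $b_i=\alpha_i+s_i$ and $q_i=s_iu_i$, the update (1) becomes $\alpha_i^+=b_i^2/(b_i+q_i^2)=b_i-b_iq_i^2/(b_i+q_i^2)$. Consequently
$$b_i-q_i^2\le\alpha_i^+\le b_i-\tfrac12\min\{b_i,q_i^2\},\qquad \alpha_i^+q_i^2\le b_i^2. \tag{9}$$

Define $\beta_0=1/\omega$ and $\beta_{t+1}=\beta_t+\max_is_{i,t}$. If $\gamma_0=\omega\mathbf 1$, then (9) gives $\alpha_{i,t}\le\beta_t$ for all $i$ and $t$.

**Theorem 1.** *Start (1) at $\omega\mathbf 1$ with $\omega\ge\|x\|_\infty^2$. For every $t$ such that $\beta_t\|\zeta\|^2\le\theta^2\kappa/R$,*
$$\|\mu_t-x\|^2=O(\Lambda^7\kappa/\beta_t),\qquad \max_i\alpha_{i,t}\ge\frac{\beta_t}2,\qquad 1+\frac d{2n}\le\frac{\beta_{t+1}}{\beta_t}\le3R .$$

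### B.1 Estimates for One Iteration

Given $\beta>0$, divide the indices into a head, a window and a tail:
$$H=\{j:\beta x_j^2>\Lambda^{10}\},\quad W=\{j:\Lambda^{-1}<\beta x_j^2\le\Lambda^{10}\},\quad Z=\{j:\beta x_j^2\le\Lambda^{-1}\}.$$
These are consecutive intervals of indices, $S^c\subseteq Z$, and $|W|\le\kappa\lceil5.5\log_2\Lambda\rceil\le9\kappa\log\Lambda$. Put $p=\pi_{|H|}\beta$, so that $\beta/\Lambda\le p\le R\beta$.

For $\alpha\in(0,\beta]^n$, call $(\alpha,\beta)$ *regular* if

- **(R1)** at most $\kappa$ indices $j\in Z$ have $\alpha_j<(1-\theta)\beta$, and
- **(R2)** at most $\kappa$ indices $j\in H$ have $\alpha_jx_j^2>\Lambda^3$.

We also define
$$D=\sum_jx_j^2\min\{\alpha_j,p\}^2,\qquad V=\sum_jx_j^2\,\alpha_j\min\{\alpha_j,p\}.$$

**Lemma 3.** *Suppose that $(\alpha,\beta)$ is regular and $\beta\|\zeta\|^2\le\theta^2\kappa/R$. Then:*

*(a) $p/2\le s_i\le2p$ for all $i$, and $\min_is_i\ge(1-\theta+\nu\theta/2)\max_is_i$;*

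*(b) $p^2\sum_{i\in I}(u_i-x_i)^2=O(\theta^2)(D+\kappa p)$ for every set $I$ of at most $\kappa$ indices;*

*(c) $\|\mu-x\|^2=O(\Lambda^7)(V+\kappa\beta)/\beta^2$.*

*Proof.* Take any nonempty set $I$ of at most $2\kappa$ indices. Let $T$ be its union with the exceptional indices in R1 and R2. Then $L=H\setminus T$, $U=W\cup T$ and $B=Z\setminus T$ form a split of level $|H|$. We prove estimates for the indices in $U$, which contains $I$.

*Step 1: the indices in $L$ have little effect.* By R2, (2) and $\beta\le\Lambda p$,
$$\max_{j\in L}\alpha_j\le\Lambda^{-6}p,\qquad \sum_{j\in L}\alpha_j^2x_j^2\le\Lambda^6\sum_{j\in H}x_j^{-2}\le\tfrac43\kappa\Lambda^{-3}p .$$
Let $h\in\mathcal N$ satisfy $\|h_U\|=1$ and $\|h_B\|^2\le4R$. Since $S^c\subseteq U\cup B$, A2 gives $\|h_L\|^2\le5R\Lambda^2\le\theta^2\Lambda^3/20$. Therefore
$$\sum_{j\in L}\alpha_jh_j^2\le\theta^2p,\qquad \Big|\sum_{j\in L}\alpha_jx_jh_j\Big|\le\theta\sqrt{\kappa p}. \tag{10}$$

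*Step 2: reduction to $U$.* Let $Fv$ be the vector $h\in\mathcal N$ that minimizes $\sum_{j\notin U}\alpha_jh_j^2$ subject to $h_U=v$. The map $F$ is linear. In this weighted inner product, $Fv$ is orthogonal to every null vector that vanishes on $U$. Hence
$$\min_{h\in\mathcal N,\ h_U=v}\ \sum_{j\notin U}\alpha_j(\tilde x_j+h_j)^2=v^TJv+2g^Tv+\text{const}, \tag{11}$$
where the symmetric matrix $J$ and the vector $g$ are defined by
$$v^TJv=\sum_{j\notin U}\alpha_j(Fv)_j^2,\qquad g^Tv=\sum_{j\notin U}\alpha_j\tilde x_j(Fv)_j .$$

Let $v$ be a unit vector. We have $\alpha_j\ge(1-\theta)\beta$ on $B$ and $\|(Fv)_B\|\ge\|(Ev)_B\|$, so A3 gives $v^TJv\ge(1-\theta)(1-\theta^2)p$. Using $Ev$ as a competitor, A3 and (10) give $v^TJv\le(1+2\theta^2)p$. Thus
$$\|J-p\,\mathrm{Id}\|\le2\theta p. \tag{12}$$
It follows that $\|(Fv)_B\|^2\le4p/\beta\le4R$, so (10) also applies to $Fv$. By Cauchy–Schwarz,
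$$|g^Tv|\le\theta\sqrt{\kappa p}+\sqrt{2p\beta}\,(\|x_B\|+\|\zeta\|).$$
By (2) we have $\beta\|x_B\|^2\le\frac43\kappa/\Lambda$. Together with the assumption on $\zeta$ and $p\le R\beta$, this gives
$$\|g\|=O(\theta\sqrt{\kappa p}),\qquad p\|\zeta\|\le\theta\sqrt{\kappa p}. \tag{13}$$

*Step 3: proof of (a).* For $j\in B$ write $\alpha_j=\beta(1-\epsilon_j)$, where $0\le\epsilon_j\le\theta$. For $i\in U$ let $\bar\epsilon_i=\sum_{j\in B}P^i_j\epsilon_j$, $h=Ee_i$ and $h'=Fe_i$. Using $h$ as a competitor gives
$$J_{ii}\le\beta\|h_B\|^2(1-\bar\epsilon_i)+\theta^2p .$$
Minimality of $\|h_B\|$ gives $\langle h'_B,h_B\rangle=\|h_B\|^2$. Cauchy–Schwarz then gives
$$J_{ii}\ge\sum_{j\in B}\alpha_jh_j'^2\ge\frac{\|h_B\|^4}{\sum_{j\in B}h_j^2/\alpha_j}\ge\frac{\beta\|h_B\|^2}{1+\bar\epsilon_i+2\theta^2}.$$
By A3, these two bounds imply $J_{ii}=p(1-\bar\epsilon_i+O(\theta^2))$.

Next, $s_i$ is the minimum of $v^TJv+\sum_{j\in U\setminus\{i\}}\alpha_jv_j^2$ subject to $v_i=1$. Taking $v=e_i$ gives $s_i\le J_{ii}$. For $v=e_i+v'$ with $v'_i=0$, (12) gives
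$$v^TJv\ge J_{ii}-4\theta p\|v'\|+\tfrac p2\|v'\|^2\ge J_{ii}-8\theta^2p .$$
Therefore
$$s_i=p\,(1-\bar\epsilon_i+O(\theta^2))\qquad\text{for all }i\in U. \tag{14}$$
By A4, $|\bar\epsilon_i-\bar\epsilon_{i'}|\le(1-\nu)\theta$. Hence $s_i/s_{i'}\ge1-(1-\nu)\theta-O(\theta^2)$ for $i,i'\in U$. Any pair of indices can serve as $I$, so (a) follows for small $\theta$.

*Step 4: proof of (b).* The mean $\mu$ minimizes $\sum_j\alpha_jw_j^2$ over $\tilde x+\mathcal N$. By (11), the vector $v=\mu_U-\tilde x_U$ satisfies
$$(Jv)_i+g_i+\alpha_i(\tilde x_i+v_i)=0\qquad\text{for all }i\in U. \tag{15}$$
Equivalently, $(p+\alpha_i)v_i=(pv-Jv)_i-g_i-\alpha_i\tilde x_i$. Multiply this by $p/(p+\alpha_i)$ and use $p\alpha_i/(p+\alpha_i)\le\min\{\alpha_i,p\}$. We obtain
$$p\|v\|\le2\theta p\|v\|+\|g\|+\sqrt D+p\|\zeta\|,$$
so $p\|v\|=O(\sqrt D+\sqrt{\kappa p})$. By (8) and (15),
$$s_i(u_i-\tilde x_i)=\alpha_i\mu_i+s_iv_i=s_iv_i-(Jv)_i-g_i .$$
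Equations (12) and (14) give $\|\mathrm{diag}(s_U)-J\|=O(\theta p)$. Together with (13) and $s_i\ge p/2$, this yields $p\|u_U-x_U\|=O(\theta)(\sqrt D+\sqrt{\kappa p})$, which proves (b).

*Step 5: proof of (c).* Let $h=\mu-\tilde x\in\mathcal N$. By A3, $\|h_U\|^2\le2\Lambda\|h_B\|^2$. Optimality of $\mu$ gives $\sum_j\alpha_j\mu_jh_j=0$. With A2 we get
$$\|h\|^2\le3\Lambda^3\|h_B\|^2\le\frac{6\Lambda^3}\beta\sum_j\alpha_jh_j^2=-\frac{6\Lambda^3}\beta\sum_j\alpha_j\tilde x_jh_j .$$
Hence $\|h\|^2\le36\Lambda^6\beta^{-2}\sum_j\alpha_j^2\tilde x_j^2$. Since $\alpha_j\le\Lambda\min\{\alpha_j,p\}$, we have $\sum_j\alpha_j^2x_j^2\le\Lambda V$. Finally, $\sum_j\alpha_j^2\zeta_j^2\le\kappa\beta$ and $\|\zeta\|^2\le\kappa/\beta$. These bounds prove (c). ∎

### B.2 A Descent Inequality for Each Coefficient

We say that an index $j\in S$ is *missed* at an iteration if $|u_j|<|x_j|/2$.

**Lemma 4.** *Let $j\in S$. Suppose that $p/2\le s_j\le2p$ and $0<p^+\le p(1+2p/\alpha_j)$. Define*
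$$\delta_j=\alpha_j^+\min\{\alpha_j^+,p^+\}-\alpha_j\min\{\alpha_j,p\}+\min\{\alpha_j,p\}^2 .$$
*Then*
$$x_j^2\delta_j\le10^8\min\{p^2x_j^2,\,x_j^{-2}\}+9p^2x_j^2\,\mathbf 1\{j\text{ is missed}\}.$$

*Proof.* Drop the index $j$. By rescaling we may assume $p=1$. We must show that $\delta\le10^8\min\{1,x^{-4}\}+9\cdot\mathbf 1\{\text{missed}\}$.

By (9), $\alpha^+\le\alpha+2$. We always have $\delta\le(\alpha^+)^2$. For $\alpha\ge1$ we also have
$$\delta\le\alpha^+(1+2/\alpha)-\alpha+1\le\alpha^+-\alpha+7 .$$
Thus $\delta\le9$ for every $\alpha$. This settles the claim if the index is missed or if $x^2\le320$.

In the remaining case $q^2\ge x^2/16>20$. If $\alpha\le20$, then (9) gives $\alpha^+\le16\cdot22^2/x^2$, so $\delta\le(\alpha^+)^2\le10^8x^{-4}$. If $\alpha>20$, then (9) gives $\alpha^+\le\alpha+2-10$, so $\delta<0$. ∎

### B.3 Proof of Theorem 1

We attach the index $t$ to the quantities of Section B.1 evaluated at $(\alpha_t,\beta_t)$. The initial pair is regular, because $\alpha_0=\beta_0\mathbf 1$ and $H_0$ is empty. By (2), $V_0\le\beta_0^2\|x\|^2\le\frac43\kappa\beta_0$.

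Suppose that the pairs at iterations $0,\dots,t$ are regular and that $\beta_t\|\zeta\|^2\le\theta^2\kappa/R$. We show that the next pair is regular. The sequence $\beta_\ell$ is increasing, so Lemma 3 applies at every $\ell\le t$. Part (a) gives
$$\tfrac12p_\ell\le\beta_{\ell+1}-\beta_\ell\le2p_\ell,\qquad \sum_{\ell\le t}p_\ell\le2\beta_{t+1}. \tag{16}$$
The head can only grow. Hence $p_{\ell+1}\le p_\ell\beta_{\ell+1}/\beta_\ell\le p_\ell(1+2p_\ell/\alpha_{j,\ell})$ for every $j$, and Lemma 4 applies with $p^+=p_{\ell+1}$.

*The accumulated error.* List the indices missed at iteration $\ell$ in increasing order. Let $I_\ell$ contain the first $\kappa$ of them, or all of them if there are fewer. Moving $\kappa$ places along this list at least halves the magnitude. Therefore
$$\sum_{j\text{ missed}}x_j^2\le\frac43\sum_{j\in I_\ell}x_j^2\le\frac{16}3\sum_{j\in I_\ell}(u_{j,\ell}-x_j)^2 .$$
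Sum Lemma 4 over $j\in S$. Using (2) with $\tau=p_\ell^{-1/2}$ and Lemma 3(b), we get
$$V_{\ell+1}-V_\ell+D_\ell\le O(\kappa p_\ell)+O(\theta^2)(D_\ell+\kappa p_\ell).$$
For small $\theta$, this gives $V_{\ell+1}+D_\ell/2\le V_\ell+O(\kappa p_\ell)$. Summing over $\ell$ and using (16),
$$V_{t+1}+\tfrac12\sum_{\ell\le t}D_\ell=O(\kappa\beta_{t+1}). \tag{17}$$
The constant in (17) comes from a single telescoping sum, so it does not grow with $t$. Applying Lemma 3(b) again, every set $I$ of at most $\kappa$ indices satisfies
$$\sum_{\ell\le t}p_\ell^2\sum_{i\in I}(u_{i,\ell}-x_i)^2=O(\theta^2\kappa\beta_{t+1}). \tag{18}$$

*R1 is preserved.* Summing the lower bound in (9) and using Lemma 3(a) gives, for every $i$,
$$\alpha_{i,t+1}\ge(1-\theta+\nu\theta/2)\beta_{t+1}-\sum_{\ell\le t}q_{i,\ell}^2 .$$
If R1 fails at iteration $t+1$, then some set $I\subseteq Z_{t+1}$ of size $\kappa$ has
$$\sum_{i\in I}\sum_{\ell\le t}q_{i,\ell}^2\ge\tfrac12\nu\theta\kappa\beta_{t+1}.$$
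On the other hand, $q_{i,\ell}^2\le8p_\ell^2(u_{i,\ell}-x_i)^2+8p_\ell^2x_i^2$. For $i\in Z_{t+1}$ we have $p_\ell x_i^2\le R\beta_{t+1}x_i^2\le R/\Lambda\le\theta^2$. By (16) and (18), the same double sum is $O(\theta^2\kappa\beta_{t+1})$. This is a contradiction for small $\theta$.

*R2 is preserved.* If $j\in S$ is not missed at iteration $t$, then (9) gives
$$\alpha_{j,t+1}x_j^2\le\frac{16(\beta_t+2p_t)^2}{p_t^2}\le16(\Lambda+2)^2\le\Lambda^3 .$$
So if R2 fails at iteration $t+1$, some set $I\subseteq H_{t+1}$ of size $\kappa$ consists of indices missed at iteration $t$. Since $\beta_{t+1}\le(\Lambda+2)p_t\le2\Lambda p_t$,
$$p_t^2\sum_{j\in I}(u_{j,t}-x_j)^2\ge\frac{p_t^2\kappa\Lambda^{10}}{4\beta_{t+1}}\ge\frac{\Lambda^8}{16}\kappa\beta_{t+1}.$$
This contradicts (18).

By induction, $(\alpha_t,\beta_t)$ is regular and $V_t=O(\kappa\beta_t)$ at every iteration covered by the theorem. The error bound now follows from Lemma 3(c). The bound on $\max_i\alpha_{i,t}$ follows from R1, because $|Z_t|\ge n-k>\kappa$. The bounds on $\beta_{t+1}/\beta_t$ follow from (16) and $d/n\le p_t/\beta_t\le R$. ∎

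### B.4 Deduction of the Propositions

We work on the event of Lemma 1. When $\zeta=0$, Theorem 1 applies to every $t$ and gives $1/\beta_t\le\omega(1+d/(2n))^{-t}$. Substituting this into the error bound proves Proposition 2.

For Proposition 3 take $C_1=6R^2/\theta^2$. Theorem 1 then applies at every iteration with $\beta_t\le6R/\bar\gamma$, and this includes $t=0$. Suppose it applies at an iteration $t$ at which the algorithm does not stop. Then $\beta_t\le2\max_i\alpha_{i,t}<2/\bar\gamma$. Hence $\beta_{t+1}\le6R/\bar\gamma$, and the theorem applies at $t+1$.

Since $\beta_t$ grows geometrically, the algorithm must stop. At the stopping iteration we have $\beta_t\ge\max_i\alpha_{i,t}\ge1/\bar\gamma$. Therefore $\|\mu_t-x\|^2=O(\Lambda^7\kappa\bar\gamma)=O(C_1\Lambda^7\eta^2)$, which proves Proposition 3. ∎

## C Proof of Lemma 1

We use three published facts. Here $X$ is an $N\times u$ standard Gaussian matrix with $N\ge u$.

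1. With probability at least $1-2e^{-\tau^2/2}$, all singular values of $X$ lie within $\sqrt u+\tau$ of $\sqrt N$ (Davidson and Szarek, 2001).
2. There are absolute constants $C',c'>0$ such that, for all $\tau>0$, the smallest singular value of $X$ is at most $\tau(\sqrt N-\sqrt{u-1})$ with probability at most $(C'\tau)^{N-u+1}+e^{-c'N}$ (Rudelson and Vershynin, 2009).
3. Let $Y$ be an $m'\times m'$ standard Wishart matrix with $N\ge m'$ degrees of freedom, and let $O$ be a fixed matrix with $u$ orthonormal columns. Then $(O^TY^{-1}O)^{-1}$ is standard Wishart with $N-m'+u$ degrees of freedom (Muirhead, 1982, Theorem 3.2.11).

Put $\epsilon=\theta^4/(10^4R)$. Since $d\ge\kappa$, we have $\log\Lambda\le\log(100R/\theta^2)\log(en/\kappa)$. For large $C$, condition (5) therefore gives $9\kappa\log\Lambda+4\kappa\le\epsilon d$. As $r\ge m/R\ge d/R$, this implies (4). A1 holds almost surely.

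*Assumption A2.* By facts 1 and 2, except with probability $O(e^{-c_1d})$ we have $\|\Phi\|\le3\sqrt n$, and the smallest singular value of $\Phi_S$ is at least $c_1d/\sqrt m$. Here $c_1>0$ is an absolute constant. A null vector satisfies $\Phi_Sh_S=-\Phi_{S^c}h_{S^c}$, so $\|h_S\|\le3n\|h_{S^c}\|/(c_1d)$. This gives A2 for small $\theta$.

*Assumption A3.* Fix a split of level $a$. Let $u=|U|\le\epsilon d$ and $m'=m-|L|$. Then $m'\ge d$ and $1\le m'/(m-a)\le1+\epsilon$. Condition on $\Phi_L$, and project the remaining columns onto the orthogonal complement of its range. In an orthonormal basis this gives independent standard Gaussian matrices $X_U$ and $X_B$, each with $m'$ rows.

The vector $(Ev)_B$ is the minimum-norm solution of $X_Bh_B=-X_Uv$. Hence
$$\|(Ev)_B\|^2=(X_Uv)^T(X_BX_B^T)^{-1}(X_Uv).$$
Let the columns of $O$ be an orthonormal basis for the range of $X_U$. By fact 3, the matrix $Y'=(O^T(X_BX_B^T)^{-1}O)^{-1}$ is standard Wishart with $|B|-m'+u=r$ degrees of freedom. Moreover,
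$$\frac{\|X_Uv\|^2}{\lambda_{\max}(Y')}\le\|(Ev)_B\|^2\le\frac{\|X_Uv\|^2}{\lambda_{\min}(Y')}.$$
Apply fact 1 with $\tau=\sqrt{\epsilon d}$, once with $N=m'$ and once with $N=r$. In both cases $N\ge d/R$, so the singular values differ from $\sqrt N$ by a relative error of at most $2\sqrt{\epsilon R}=\theta^2/50$. Thus A3 holds for this split except with probability $4e^{-\epsilon d/2}$.

*Assumption A4.* Fix a split and an index $i\in U$. The law of $\mathcal N$ is invariant under orthogonal maps of the coordinates in $B$, and $(Ee_i)_B$ transforms by the same map. Its direction is therefore uniform. So $P^i$ has the law of $(\xi_j^2/\|\xi\|^2)_{j\in B}$ for a standard Gaussian vector $\xi$.

We have $\Pr(|\xi_j|<1/4)<1/5$. By Hoeffding's inequality and fact 1, except with probability $O(e^{-c_2|B|})$, at least three quarters of the entries satisfy $\xi_j^2\ge1/16$, and $\|\xi\|^2\le2|B|$. On this event $P^i_j\ge1/(32|B|)$ for at least three quarters of the indices in $B$. Two such sets share at least half of $B$, so the corresponding probability vectors have overlap at least $1/64$. Note that $|B|\ge r\ge d/R$.

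*Union bound.* The number of choices of $(a,b,T,i)$ is at most
$$n^3\Big(\frac{en}{4\kappa}\Big)^{4\kappa}\le\exp\big(7\kappa\log(en/\kappa)\big)\le e^{7d/C}.$$
Each failure probability above is $O(e^{-c_3d})$, where $c_3>0$ depends only on $\rho$. Since $d\ge C$, taking $C$ large makes their sum at most $e^{-c_3d/2}$. ∎
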